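\documentclass[11pt]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem{observation}{Observation}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\begin{frontmatter}

\title{On the VC dimension of multivariate randomized classification trees: a short self-contained proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Randomized classification trees route each input through logistic hyperplane splits. Amaldi, Consolo and Manno (arXiv:2112.05239) showed that, for depth $D$ and $p$ inputs, their VC dimension is $O(2^{4(D-1)}p^2)$ and, when $p>D\geq 2$, at least $2^{D-1}(p-D+3)$. Their upper bound rests on the theorem of Karpinski and Macintyre, hence on estimates for the number of connected components of Pfaffian sets. We prove both bounds directly. For the upper bound, every labeling is encoded by a solution of the Lagrange conditions of a nearest point problem, and these solutions are counted with Rolle's theorem and B\'ezout's inequality. Only textbook results are assumed. The lower bounds follow from one observation, which gives the larger value $2^{D-1}(p+1)$ for real inputs.
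\end{abstract}

\begin{keyword}
Machine Learning \sep randomized classification trees \sep VC dimension \sep Lagrange multipliers
\end{keyword}

\end{frontmatter}

\section{Introduction}

A decision tree classifies an input by a sequence of simple tests. In \cite{BCMR21,BCMR20} Blanquero et al.\ make the outcome of each test random, with a probability that depends smoothly on the parameters, so that training becomes a continuous optimization problem. The resulting models are known as multivariate randomized classification trees (MRCTs).

In \cite{ACM} Amaldi, Consolo and Manno study the sparsity, the training and the Vapnik--Chervonenkis (VC) dimension of MRCTs. Their main theoretical result, Propositions 2--4 of that paper, is the pair of bounds quoted in the abstract. The lower bound comes from a computation at depth two and a recursion. The upper bound is taken from a result on mixtures of experts \cite{Jiang}, which is in turn an application of the theorem of Karpinski and Macintyre \cite{KM}.

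Here we prove these bounds without using any of those results. The proof in \cite{KM} (see also \cite[Chapters 7 and 8]{AB}) has three stages:
\begin{enumerate}
\item[(i)] a topological argument of Warren \cite{Warren} bounds the number of cells cut out by hypersurfaces in terms of the connected components of their intersections;
\item[(ii)] the number of such components is bounded by the number of solutions of a square system of equations;
\item[(iii)] the solutions are counted by Khovanskii's B\'ezout-type theorem for Pfaffian functions \cite{Kh80,Kh91}.
\end{enumerate}
The last two stages are quoted there from Khovanskii's work. The most direct complete account of them that we know is the recent one by Lotz and Natarajan \cite{LN}.

We replace (i) and (ii) by a single application of the Lagrange multiplier rule, so that no connected components have to be counted. We replace (iii) by a crude estimate, which loses nothing in the order of the final bound and has a short proof.

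Section \ref{sec:model} fixes the model and the notation. Section \ref{sec:vc} contains the proofs, first of the lower bounds and then of the upper bound. Section \ref{sec:end} closes with a few remarks.

\section{Randomized classification trees}
\label{sec:model}

Take a complete binary tree of depth $D\geq1$. Its set $\tau_B$ of branch nodes has $m=2^D-1$ elements, arranged in levels $1,\dots,D$, and its set $\tau_L$ of leaves has $m+1$ elements. Every $t\in\tau_B$ carries an affine function of the input $x\in\R^p$,
$$\ell_t(x)=\frac1p\sum_{j=1}^p a_{jt}x_j-\mu_t,\qquad a_{jt},\mu_t\in[-1,1].$$
Given $\gamma>0$, node $t$ sends $x$ to the left and to the right with respective probabilities
\begin{equation}\label{eq:split}
\frac{e^{\gamma\ell_t(x)}}{1+e^{\gamma\ell_t(x)}}
\qquad\text{and}\qquad
\frac{1}{1+e^{\gamma\ell_t(x)}}.
\end{equation}
The probability $P_{xt}$ of reaching the leaf $t$ is the product of these numbers along the path to $t$, and $\sum_{t\in\tau_L}P_{xt}=1$.

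There are two classes, and each leaf carries a probability $c_t\in[0,1]$ of class $1$. For a fixed threshold $\rho\in(0,1)$, the tree gives $x$ the label $1$ if
\begin{equation}\label{eq:rule}
\sum_{t\in\tau_L}c_tP_{xt}>\rho,
\end{equation}
and the label $0$ otherwise.

\section{VC dimension of multivariate randomized classification trees}
\label{sec:vc}

A finite set of inputs is \emph{shattered} if each of its $0$--$1$ labelings is produced by \eqref{eq:rule} for some parameter values. The VC dimension is the supremum of the sizes of the shattered subsets of $\R^p$ (real inputs) or of $\{0,1\}^p$ (binary inputs).

As in \cite{ACM}, the lower bounds take $\gamma$ sufficiently large. They use only leaves with $c_t\in\{0,1\}$, with both classes present. The upper bound holds even if $\gamma$ and all the other parameters vary freely.

\subsection{Lower bounds}

Sending separate groups of points to separate classifiers is a familiar device. It is used in \cite{Yildiz} for univariate trees, in \cite{ACM} for MRCTs and in \cite{Rushing} for mixtures of experts. We apply it to the whole tree at once. By \emph{routing by sign} we mean moving left from node $t$ if $\ell_t(x)>0$ and right if $\ell_t(x)<0$.

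\begin{observation}\label{obs:route}
Let $V\subset\R^p$ be finite. Suppose that affine functions, nonzero on $V$, can be placed on levels $1,\dots,D-1$ so that routing by sign brings an affinely independent subset of $V$ to each node of level $D$. Then $V$ is shattered for all sufficiently large $\gamma$.
\end{observation}

\begin{proof}
Fix one of the finitely many labelings. At each node of level $D$, affine independence provides an affine function equal to $1$ on the arriving points of label $1$ and to $-1$ on those of label $0$. Set $c_t=1$ at left leaves and $c_t=0$ at right leaves. Multiply all the affine functions by a small positive number, so that their parameters lie in $[-1,1]$. As $\gamma\to\infty$, each $x\in V$ follows its routing by sign with probability tending to $1$. Hence the left-hand side of \eqref{eq:rule} tends to the label of $x$.
\end{proof}

For $D=1$ we may take $V_0=\{0,e_1,\dots,e_p\}$, where the $e_j$ are the unit vectors. Since \eqref{eq:rule} is then a linear classifier, we recover the classical value $p+1$ for both real and binary inputs. For general depth we obtain the following.

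\begin{proposition}\label{prop:lower}
The VC dimension of an MRCT of depth $D$ is at least $2^{D-1}(p+1)$ for $p$ real inputs. If $p>D\geq2$, it is at least $2^{D-1}(p-D+3)$ for $p$ binary inputs.
\end{proposition}

\begin{proof}
For real inputs, take the translates $V_0+2je_1$ with $1\leq j\leq 2^{D-1}$. A binary search on $x_1$ separates them in $D-1$ levels, so Observation \ref{obs:route} applies.

For binary inputs, let $B=\{D-1,\dots,p\}$, so that $|B|=p-D+2\geq3$. There are $2^{D-1}$ binary vectors that are constant on $B$. Group each of them with the $|B|$ vectors obtained from it by flipping one coordinate in $B$. Each group is affinely independent. The tests $x_j-\frac12$ on level $j\leq D-2$ and $\sum_{j\in B}x_j-\frac32$ on level $D-1$ send each group to its own node, so Observation \ref{obs:route} applies again.
\end{proof}

The binary points are those of \cite{ACM}, written without recursion. Proposition \ref{prop:lower} contains Proposition 3 of \cite{ACM}, whose assumptions $D\leq p+2$ and $p-D\leq2^{p-D+1}-3$ force $p>D$. It also contains the bound $2(p+1)$ for $D=2$ in their Proposition 2. For binary inputs that bound has to be read with $p\geq3$, since otherwise $\{0,1\}^p$ has fewer than $2(p+1)$ points.

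\subsection{Upper bound}

A solution $z$ of $G(z)=y$, where $G$ is a smooth ($C^\infty$) map between Euclidean spaces, is \emph{regular} if the derivative $G'(z)$ is surjective. The value $y$ is \emph{regular} if all the solutions are. For $G:\R^r\to\R^r$, set
$$\nu(G)=\sup_{y\in\R^r}\ \#\{\text{regular solutions of }G(z)=y\}.$$
Besides calculus, we use three textbook facts.
\begin{itemize}
\item \emph{Sard's theorem} \cite{Milnor}: almost every point of the target space of a smooth map is a regular value.
\item A compact fibre of a smooth map $\R^r\to\R^{r-1}$ over a regular value is a finite disjoint union of smooth circles \cite{Milnor}.
\item \emph{B\'ezout's inequality} \cite[Lemma 11.5.1]{BCR}: if the components of $G:\R^r\to\R^r$ are polynomials of degree at most $\delta$, then $\nu(G)\leq\delta^r$.
\end{itemize}

We first pass from labelings to equations. Representing a set by its nearest point to a given point is an old idea in real algebraic geometry \cite{Seidenberg}, and in \cite{JPS} multiplier conditions are used to find the feasible sign conditions of polynomials. Here the same idea gives a count for arbitrary smooth functions.

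\begin{proposition}\label{prop:lagrange}
Let $f_1,\dots,f_n:\R^W\to\R$ be smooth. For $I\subseteq\{1,\dots,n\}$, write $f_I=(f_i)_{i\in I}$ and define a map of $\R^W\times\R^I$ to itself by
$$\Phi_I(\theta,\lambda)=\Big(\theta-\sum_{i\in I}\lambda_i\nabla f_i(\theta),\ f_I(\theta)\Big).$$
Then the number of sets of the form $S=\{i:f_i(\theta)>0\}$, with $\theta\in\R^W$, is at most
$$\sum_{|I|\leq W}2^{|I|}\,\nu(\Phi_I).$$
\end{proposition}

\begin{proof}
If $\varepsilon_1,\dots,\varepsilon_n>0$ are small enough, then for each such $S$ the closed set
$$K_S=\{\theta:\ f_i(\theta)\geq\varepsilon_i\text{ for }i\in S,\quad f_i(\theta)\leq\varepsilon_i\text{ for }i\notin S\}$$
is nonempty. By Sard's theorem we can choose such an $\varepsilon$, and a point $v\in\R^W$, so that for every $I$ the vector $\varepsilon_I=(\varepsilon_i)_{i\in I}$ is a regular value of $f_I$ and $(v,\varepsilon_I)$ is a regular value of $\Phi_I$.

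Let $\theta_S$ minimize $\frac12\|\theta-v\|^2$ over $K_S$, and let $I=\{i:f_i(\theta_S)=\varepsilon_i\}$ index the active constraints. Their gradients at $\theta_S$ are linearly independent, because $\varepsilon_I$ is regular. Hence $|I|\leq W$, and the Lagrange multiplier rule gives $\lambda$ with
$$\Phi_I(\theta_S,\lambda)=(v,\varepsilon_I).$$
For a given $I$ this leaves at most $\nu(\Phi_I)$ possibilities for $\theta_S$. The point $\theta_S$ determines $S\setminus I=\{i:f_i(\theta_S)>\varepsilon_i\}$, and there are at most $2^{|I|}$ possibilities for $S\cap I$.
\end{proof}

Thus only $W$ of the $n$ functions have to be considered at a time. To estimate $\nu(\Phi_I)$ we use Khovanskii's idea \cite{Kh80} of trading an equation for a Jacobian by means of Rolle's theorem. In the version below two levels of the Jacobian are counted together, which makes orientations and sign alternation unnecessary.

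\begin{observation}\label{obs:rolle}
Let $g,J:\R^r\to\R$ and $h:\R^r\to\R^{r-1}$ be smooth. If $h$ has compact fibres and $J$ has the same zeros as the Jacobian determinant of $(g,h)$, then $\nu(g,h)\leq\nu(J,h)$.
\end{observation}

\begin{proof}
Take $N$ regular solutions of $(g,h)=(a,b_0)$, and $\eta_0>0$ such that $|J|>\eta_0$ at each of them. By the inverse function theorem, for every $b$ near $b_0$ the system $(g,h)=(a,b)$ still has $N$ distinct solutions with $|J|>\eta_0$. By Sard's theorem, choose such a $b$, and $\eta\in(0,\eta_0)$, so that $b$ is a regular value of $h$ and both $(\eta,b)$ and $(-\eta,b)$ are regular values of $(J,h)$.

The fibre $h^{-1}(b)$ is a union of circles, and the $N$ solutions cut the circles that contain them into $N$ disjoint open arcs. Since $g=a$ at both ends of an arc, Rolle's theorem gives a point of the arc where the derivative of $g$ along the arc vanishes. As $h$ is constant on the arc, $J=0$ at that point. But $|J|>\eta$ at both ends, so the arc contains at least two points with $J=\pm\eta$. Therefore $2N\leq2\nu(J,h)$.
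\end{proof}

Repeating this step removes exponentials from a system. As in \cite{BS}, the number of variables stays fixed during the repetition. Compactness is provided by the usual sphere with a slack variable (see \cite{LN}).

\begin{proposition}\label{prop:count}
Let $L_1,\dots,L_q$ be linear forms on $\R^k$, let $Q:\R^{k+q}\to\R^k$ be a polynomial map of degree at most $d$, where $d\geq2$, and let
$$\Phi(z)=Q\big(z,e^{L_1(z)},\dots,e^{L_q(z)}\big).$$
Then $\nu(\Phi)\leq(2^qrd)^r$, where $r=k+q+1$.
\end{proposition}

\begin{proof}
Define $G:\R^k\times\R^q\times\R\to\R^r$ by
$$G(z,u,w)=\Big(Q(z,u),\ u_1e^{-L_1(z)},\dots,u_qe^{-L_q(z)},\ \|z\|^2+\|u\|^2+w^2\Big).$$
Any finitely many regular solutions of $\Phi=y$ lift, for $M$ large, to solutions of $G=(y,1,\dots,1,M)$ with $u_j=e^{L_j(z)}$ and $w>0$. The lifts are regular. Indeed, a vector $(\dot z,\dot u,\dot w)$ in the kernel of $G'$ satisfies $\dot u_j=u_jL_j(\dot z)$, hence $\Phi'(z)\dot z=0$, and so $\dot z$, $\dot u$ and $\dot w$ vanish in turn. Thus $\nu(\Phi)\leq\nu(G)$.

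Each component of $G$ has the form $Ae^{L}$, with $A$ a polynomial and $L$ a linear form, possibly zero. Call the sum of the degrees of the polynomials $A$ the \emph{size} of such a map. The size of $G$ is at most $rd$. Since
$$\nabla(Ae^L)=(\nabla A+A\nabla L)\,e^L,$$
the Jacobian determinant of any such map is an exponential times a polynomial $J$ whose degree is at most the size.

Replace the $q$ middle components of $G$ one after another, each by the polynomial $J$ of the current map. The last component is never replaced and keeps the fibres compact, so by Observation \ref{obs:rolle} no step decreases $\nu$. Each step at most doubles the size. We end with a polynomial map of size at most $2^qrd$, and B\'ezout's inequality applies.
\end{proof}

It remains to write the tree in this form.

\begin{proposition}\label{prop:upper}
The VC dimension of an MRCT of depth $D$ with $p$ real or binary inputs is less than $2^{4D+2}(p+3)^2$. In particular, it is $O(2^{4(D-1)}p^2)$.
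\end{proposition}

\begin{proof}
Let $\theta\in\R^W$, with $W=m(p+2)+1$, list the coefficients of the $m$ affine functions $\gamma\ell_t$ and the $m+1$ numbers $c_t-\rho$. Rule \eqref{eq:rule} says that
$$f(x,\theta)=\prod_{s\in\tau_B}\big(1+e^{\gamma\ell_s(x)}\big)\cdot\sum_{t\in\tau_L}(c_t-\rho)P_{xt}$$
is positive. The product clears the denominators in \eqref{eq:split}. So, for fixed $x$, the function $f$ is a polynomial of degree at most $m+1$ in $\theta$ and in $m$ exponentials of linear forms in $\theta$. The same is true of its partial derivatives with respect to $\theta$.

Given inputs $x^1,\dots,x^n$, put $f_i=f(x^i,\cdot)$. For $|I|\leq W$, the map $\Phi_I$ satisfies the assumptions of Proposition \ref{prop:count} with $k\leq2W$, $q\leq mW$ and $d=m+2$. Let $R=(m+2)W+1$. Then $r\leq R$ and each of $2^q$, $r$, $d$ is at most $2^R$, so $\nu(\Phi_I)\leq2^{3R^2}$. If the inputs are shattered, Proposition \ref{prop:lagrange} gives
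$$2^n\leq2^{3R^2}\sum_{j\leq W}2^j\binom nj\leq2^{3R^2}(2n+1)^W.$$
This fails for $n=4R^2$, because $R\geq3W$ and hence $(8R^2+1)^W<8^{RW}\leq2^{R^2}$. Subsets of shattered sets are shattered, so the VC dimension is less than $4R^2$. Finally,
$$R=(4^D-1)(p+2)+2^D+2\leq4^D(p+3),$$
which gives the stated bound.
\end{proof}

\section{Concluding remarks}
\label{sec:end}

Propositions \ref{prop:lower} and \ref{prop:upper} give the VC bounds of Amaldi, Consolo and Manno, with a larger lower bound for real inputs and an explicit constant in the upper bound. The order of the upper bound is the known one, and Proposition \ref{prop:count} is a weak special case of Khovanskii's theorem. The gain is in the proof. Nearest points take the place of the theory of connected components. Writing $u=e^{L}$ as $ue^{-L}=1$ makes each Jacobian a polynomial up to a positive factor, so no Pfaffian chains or auxiliary determinants appear.

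The proof also avoids the step in \cite{ACM} that expresses the probabilities of reaching the nodes of level $D$ as a softmax of affine functions. Such an expression need not exist for $D\geq3$. For instance, let $D=3$, with $\ell_t=0$ at the root and at its right child and $\ell_t$ nonconstant at its left child. Two of these probabilities then have a bounded nonconstant ratio, which cannot be the exponential of an affine function.

The gap between the orders $2^Dp$ and $2^{4D}p^2$ remains. The dominant loss in our argument is the doubling of the size at each step of Proposition \ref{prop:count}, which is the natural place to look for an improvement.

\begin{thebibliography}{99}

\bibitem{ACM} E. Amaldi, A. Consolo, A. Manno, On multivariate randomized classification trees: $l_0$-based sparsity, VC dimension and decomposition methods, arXiv:2112.05239 (2021).

\bibitem{AB} M. Anthony, P. L. Bartlett, Neural Network Learning: Theoretical Foundations, Cambridge University Press, 1999.

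\bibitem{BS} F. Bihan, F. Sottile, New fewnomial upper bounds from Gale dual polynomial systems, Moscow Mathematical Journal 7 (2007) 387--407.

\bibitem{BCMR20} R. Blanquero, E. Carrizosa, C. Molero-R\'{\i}o, D. Romero Morales, Sparsity in optimal randomized classification trees, European Journal of Operational Research 284 (2020) 255--272.

\bibitem{BCMR21} R. Blanquero, E. Carrizosa, C. Molero-R\'{\i}o, D. Romero Morales, Optimal randomized classification trees, Computers \& Operations Research 132 (2021) 105281.

\bibitem{BCR} J. Bochnak, M. Coste, M.-F. Roy, Real Algebraic Geometry, Springer, 1998.

\bibitem{JPS} G. Jeronimo, D. Perrucci, J. Sabia, On sign conditions over real multivariate polynomials, arXiv:0801.0586 (2008).

\bibitem{Jiang} W. Jiang, The VC dimension for mixtures of binary classifiers, Neural Computation 12 (2000) 1293--1301.

\bibitem{KM} M. Karpinski, A. Macintyre, Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks, Journal of Computer and System Sciences 54 (1997) 169--176.

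\bibitem{Kh80} A. G. Khovanskii, On a class of systems of transcendental equations, Soviet Mathematics Doklady 22 (1980) 762--765.

\bibitem{Kh91} A. G. Khovanskii, Fewnomials, American Mathematical Society, 1991.

\bibitem{LN} M. Lotz, A. Natarajan, Khovanskii's B\'ezout-type theorem for Pfaffian functions: a self-contained proof, and applications, arXiv:2607.29267 (2026).

\bibitem{Milnor} J. Milnor, Topology from the Differentiable Viewpoint, University Press of Virginia, 1965.

\bibitem{Rushing} B. Rushing, Peirce in the machine: how mixture of experts models perform hypothesis construction, arXiv:2406.17150 (2024).

\bibitem{Seidenberg} A. Seidenberg, A new decision method for elementary algebra, Annals of Mathematics 60 (1954) 365--374.

\bibitem{Warren} H. E. Warren, Lower bounds for approximation by nonlinear manifolds, Transactions of the American Mathematical Society 133 (1968) 167--178.

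\bibitem{Yildiz} O. T. Y{\i}ld{\i}z, VC-dimension of univariate decision trees, IEEE Transactions on Neural Networks and Learning Systems 26 (2015) 378--387.

\end{thebibliography}

\end{document}
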